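# All or Nothing: Significance of Optimal Policy Coefficients in Interpretable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the t-statistics of a logistic policy measure when the policy is fitted by V-learning with a ridge penalty of order $n^{-\alpha}$, $1/2<\alpha<3$. Suppose that the optimal policy is a linear threshold rule. For $\alpha<4/3$, all relevant variables have asymptotically the same absolute t-statistic, whatever their coefficients. For $\alpha>4/3$, the irrelevant variables share this value too, and with probability tending to one either every variable is significant or none is. When the action has no effect, the same all-or-nothing law holds throughout the range of $\alpha$. The main technical result is that the Hessian at the global maximizer is well conditioned even when it is dominated by noise.

Keywords: Markov decision processes; Variable importance; Wald statistic; Cube root asymptotics

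## 1 Introduction

A monetary policy rule can guide a central bank only if the bank can tell which variables drive it. In the rule of Taylor (1993), this is read from two coefficients. Wang and Yang (2024) bring the same reading to reinforcement learning. They fit a logistic policy by V-learning (Luckett et al., 2020) with a ridge penalty $o(n^{-1/2})$ and attach a sandwich standard error to each coefficient. They then judge the importance of inflation, unemployment and growth by the resulting t-statistics.

Their normal limit is centred at a finite optimal coefficient vector. However, optimal policies are typically deterministic, in which case the logistic coefficients diverge (Weisenthal et al., 2023). If the instrument is neutral, there is no distinguished optimum at all. In both cases the penalized estimator still exists and still produces a table of t-statistics. This paper asks what that table measures.

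Existing research handles deterministic optima in three ways. The first keeps the penalty fixed and changes the estimand (Weisenthal et al., 2023). The second targets the optimal value instead of the coefficients (Whitehouse et al., 2025; Lu et al., 2026). The third fixes the scale of the coefficients and smooths the threshold with a chosen bandwidth $h$ (Horowitz, 1992; Wu and Wang, 2021). This avoids the cube root asymptotics of Kim and Pollard (1990), provided that $h$ is large enough for the sample Hessian to stabilize. Wu and Wang, for example, assume $nh^4\to\infty$. In ordinary logistic regression, Hauck and Donner (1977) showed that strong signals distort Wald statistics, and Kuchelmeister and van de Geer (2024) obtained a faster rate for the direction of a large coefficient vector than for its length.

This paper makes three contributions. First, when the penalty is well above $n^{-4/3}$, we show that the t-statistic of every relevant variable is, up to sign, the t-statistic of the *length* of the coefficient vector. The statistics therefore cannot rank the relevant variables. This is the easier case, and it rests on the separation of length and direction just described.

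Second, we treat smaller penalties and neutral instruments, where the Hessian is dominated by noise. We find that the length grows as $n^{(2\alpha-1)/5}$ and that all absolute t-statistics coincide asymptotically, including those of irrelevant variables. We know of no earlier theory for Wald statistics of smoothed decision rules in this regime.

Third, we give a finite-sample method for studying the global maximizer of such a rough criterion. It counts near-maximizers by shifting the reward noise. The closest argument is that of Cattaneo et al. (2025), who use the Cameron–Martin theorem and a family of disjoint events to show that the coordinates of a Gaussian argmax have no atoms. Our Lemma 4 uses these two ideas across scales and needs no shift equivariance. Our Lemma 2 combines a discrete Kac–Rice count (Azaïs and Wschebor, 2009) with a bound on near-ties in the spirit of Beier and Vöcking (2006).

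Section 2 gives the setting and the result for moderate penalties. Section 3 extends it to small penalties and neutral instruments. Section 4 concludes, and the Appendix contains the proofs.

## 2 Wald Statistics in Binary Action Spaces under Offline Learning

### 2.1 Settings

We observe $n$ independent copies of a time-homogeneous Markov decision process, each with a fixed number $T$ of transitions $(S,A,R,S')$. The state lies in $\mathbb R^d$, and the action $A\in\{0,1\}$ is drawn from a known behavior policy $b(A\mid S)$. We write $\mathbb E_n$ for the average over all $nT$ transitions and $\mathbb E$ for its expectation.

A policy $\pi(s)$ is the probability of action 1. Its importance ratio is $\rho_\pi=[A\pi(S)+(1-A)\{1-\pi(S)\}]/b(A\mid S)$. Given basis functions $\Phi$ and a discount factor $\gamma\in[0,1)$, put

$$\Xi=\big(\Phi(S)\{\Phi(S)-\gamma\Phi(S')\}^\top,\ R\,\Phi(S)\big),\qquad Z=\frac{2A-1}{b(A\mid S)}\,\Xi .$$

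Let $v(\pi)=(v_1,v_2)=\mathbb E(\rho_\pi\Xi)$ and $\hat v(\pi)=\mathbb E_n(\rho_\pi\Xi)$, so that $v(\pi)-v(\pi')=\mathbb E\{Z(\pi-\pi')\}$. The population and sample V-learning criteria are $V(\pi)=\Gamma(v(\pi))$ and $\hat V(\pi)=\Gamma_n(\hat v(\pi))$, where

$$\Gamma(v)=(\mathbb E\Phi)^\top v_1^{-1}v_2,\qquad \Gamma_n(v)=(\mathbb E_n\Phi)^\top(v_1^\top\Sigma v_1+\lambda' I)^{-1}v_1^\top\Sigma v_2 .$$

Here $\Sigma$ is a fixed positive definite matrix and $0<\lambda'=O(n^{-1/2})$ is deterministic.

### 2.2 Parameterization of the Policy Function

Let $X=(1,S^\top)^\top\in\mathbb R^p$ with $p=d+1$, and write $x=(1,s^\top)^\top$. The policy is $\pi_\beta(s)=\sigma(\beta^\top x)$, where $\sigma(t)=1/(1+e^{-t})$. We abbreviate $V(\pi_\beta)$ to $V(\beta)$, and similarly for other functions of the policy. The estimator $\hat\beta$ is any measurable global maximizer of

$$G(\beta)=\hat V(\beta)-\lambda|\beta|^2,\qquad \lambda=n^{-\alpha+o(1)},\quad \tfrac12<\alpha<3, \tag{1}$$

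with $\lambda$ deterministic.

Put $\hat Y=\nabla\Gamma_n(\hat v(\hat\beta))\cdot Z$, and let $g_i$ be the average of $\hat Y\sigma'(\hat\beta^\top X)X$ over sequence $i$. Then $\nabla\hat V(\hat\beta)=n^{-1}\sum_i g_i$. The sandwich matrix and the t-statistic of a unit contrast $\psi$ are

$$\hat\Omega=\hat H^{-1}\Big(n^{-2}\sum_i g_ig_i^\top\Big)\hat H^{-1},\qquad t_\psi=\frac{\psi^\top\hat\beta}{(\psi^\top\hat\Omega\psi)^{1/2}} .$$

The matrix $\hat H$ may be $\nabla^2\hat V(\hat\beta)$, as in Wang and Yang (2024), or $\nabla^2G(\hat\beta)$. The results also hold if the $g_i$ are centred or include delta-method terms for $\hat v$ and $\mathbb E_n\Phi$. We write $t_j$ for the statistic of coordinate $j$.

Every $\beta\ne0$ can be written as $u/h$, with direction $u=\beta/|\beta|$ and temperature $h=1/|\beta|$. As $h\to0$, the policy tends to the threshold rule $1_u(s)=1\{u^\top x>0\}$. The t-statistic of the length of $\hat\beta=\hat u/\hat h$ is

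$$t_\circ=|\hat\beta|\,/\,(\hat u^\top\hat\Omega\hat u)^{1/2}.$$

### 2.3 Significance under Moderate Penalties

We impose the following assumptions throughout.

**Assumption 1. Overlap and Reward Noise:** *The behavior probabilities are bounded away from zero, and $\Phi$ is bounded and continuous. The reward is $R=R^0+\varepsilon$ with $R^0$ bounded. The errors $\varepsilon$ are independent $N(0,1)$ variables, independent of the $\sigma$-field $\mathcal F$ generated by all states, actions and values of $R^0$.*

**Assumption 2. Smoothness:** *The time-averaged state density $f$ is continuous on $\mathbb R^d$, and $\mathcal S=\{f>0\}$ is bounded and convex. The function $f(s)\,\mathbb E(Z\mid S=s)$ is $C^3$ on $\mathbb R^d$.*

**Assumption 3. Invertibility:** *$\sup_\beta\|v_1(\beta)^{-1}\|<\infty$.*

For a reference policy $\pi_*$, define $\theta_*=v_1(\pi_*)^{-1}v_2(\pi_*)$, the weight $w(s)=(\mathbb E\Phi)^\top v_1(\pi_*)^{-1}\Phi(s)$, and the advantage

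$$\Delta(s)=\mathbb E\{R+\gamma\Phi(S')^\top\theta_*\mid s,A=1\}-\mathbb E\{R+\gamma\Phi(S')^\top\theta_*\mid s,A=0\}.$$

**Assumption 4. Effective or Neutral Instrument:** *One of the following holds.*

*(E) The reference policy is $\pi_*=1_{u_*}$ for a unit vector $u_*$ whose hyperplane $u_*^\top x=0$ contains a point of $\mathcal S$ with $w\neq0$. With $r(\beta)=|u-u_*|+\min(h,1)$, there are constants $c,C>0$ such that*

$$V(\pi_*)-V(\beta)\ge c\,r(\beta)^2\ \text{ for all }\beta\ne0,\qquad |\Delta(s)|\le C|u_*^\top x|\ \text{ on }\mathcal S .$$

*(N) The law of $(R,S')$ given $(S,A)$ does not depend on $A$, and $w$ has no zero in $\mathcal S$. In this case $v$ is constant and $\pi_*$ is arbitrary.*

The unit variance in Assumption 1 is a choice of units. Assumption 3 follows from Assumption 7 of Wang and Yang (2024).

Case (E) says that a linear threshold rule is optimal. For example, suppose that $\Phi$ contains the constant function and that the transition density has the form $f(s')\Phi(s')^\top k(s,a)$, which includes serially independent states. Every discounted occupancy ratio then lies in the span of $\Phi$. Hence $V$ is the true value, $\Delta$ is the true advantage, and $w\ge1$. If the hyperplane meets $\mathcal S$ and $\Delta(s)/(u_*^\top x)$ lies between two positive constants, then (E) holds. Indeed, the first-period loss $\mathbb E(|\Delta|\,|\pi_\beta-\pi_*|)$ is at least $c\,r(\beta)^2$ by Lemma 5(a) in the Appendix. In case (N), stationary data and a constant basis function give $w\equiv1/(1-\gamma)$.

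We measure changes in $\beta$ through the matrix $D=I+(h^{-1}-1)uu^\top$, and we measure changes in $G$ in units of $\tau=(h/n)^{1/2}$. At $\hat\beta$, define

$$H=\hat\tau^{-1}\hat D\hat H\hat D,\qquad M=(n\hat h)^{-1}\sum_i\hat Dg_ig_i^\top\hat D,$$

so that $\hat\Omega=\hat D\,H^{-1}MH^{-1}\hat D$. Lemma 1 reduces the problem to the conditioning of the middle factor.

**Lemma 1.** *Suppose that $\hat h\le1$ and that $H$ and $M$ are nonsingular. Let $\varkappa^2$ be the condition number of $H^{-1}MH^{-1}$. Then, whenever $\psi^\top\hat\beta\ne0$,*

$$\Big|\frac{t_\circ}{|t_\psi|}-1\Big|\le\frac{\varkappa}{|\psi^\top\hat\beta|},\qquad \frac{|t_\psi|}{t_\circ}\le\varkappa\,|\psi^\top\hat\beta| .$$

**Theorem 1.** *Assume (E) and $\alpha<4/3$. With probability tending to one, $|\hat\beta|\asymp\lambda^{-1/4}$ and $t_\circ\asymp n^{1/2}\lambda^{3/8}$. For every fixed unit vector $\psi$,*

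$$\frac{|t_\psi|}{t_\circ}\ \xrightarrow{p}\ \begin{cases}1,&\psi^\top u_*\ne0,\\ 0,&\psi^\top u_*=0.\end{cases}$$

Thus two variables whose nonzero optimal coefficients differ by a factor of a thousand have asymptotically equal absolute t-statistics.

## 3 Extensions to Small Penalties and Neutral Instruments

We say that the problem is in the *noise regime* if either (E) holds and $4/3<\alpha<3$, or (N) holds and $1/2<\alpha<3$. Put

$$\kappa=\frac{2\alpha-1}{5},\qquad \ell=\begin{cases}n^{-1/3}&\text{under (E)},\\ 1&\text{under (N)}.\end{cases}$$

Then $\kappa<1$, and $\ell n^\kappa$ is a positive power of $n$. The notation $W=n^{a+o_p(1)}$ means that $\log W/\log n\to a$ in probability.

### 3.1 The Maximizer in the Noise Regime

Let $Y=\nabla\Gamma(v(\pi_*))\cdot Z$, and let $g_\beta$ be the average of $Y\sigma'(\beta^\top X)X$ over one sequence. The population version of $M$ is $M_\beta=h^{-1}D\,\mathrm E(g_\beta g_\beta^\top)D$.

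The three lemmas below describe the curvature at $\hat\beta$, its length and its direction. The second part of Lemma 2 will keep $t_\circ$ away from any given critical value.

**Lemma 2.** *In the noise regime, for either choice of $\hat H$, every singular value of $H$ is $n^{o_p(1)}$. For every fixed $z>0$,*

$$\big|1-z^2\,\hat u^\top H^{-1}M_{\hat\beta}H^{-1}\hat u\big|=n^{o_p(1)} .$$

**Lemma 3.** *In the noise regime, $|\hat\beta|=n^{\kappa+o_p(1)}$.*

**Lemma 4.** *In the noise regime, $P(|\psi^\top\hat u|\le\ell n^{-\epsilon})\to0$ for every fixed unit vector $\psi$ and every $\epsilon>0$.*

### 3.2 Significance in the Noise Regime

Lemmas 3 and 4 show that every fitted coefficient diverges, including those that are zero in the optimal rule. Together with Lemmas 1 and 2, this gives the main results.

**Theorem 2.** *In the noise regime, $t_\circ=n^{o_p(1)}$. For every fixed unit vector $\psi$ and every $\epsilon>0$,*

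$$\frac{|t_\psi|}{t_\circ}=1+O_p(n^{-\nu+\epsilon}),\qquad \nu=\begin{cases}(6\alpha-8)/15&\text{under (E)},\\ (2\alpha-1)/5&\text{under (N)}.\end{cases}$$

**Theorem 3.** *In the noise regime, for every fixed critical value $z>0$,*

$$P\Big(\min_j|t_j|>z\ \text{ or }\ \max_j|t_j|<z\Big)\to1 .$$

In particular, under (E) with $\alpha>4/3$, the probability of detecting a relevant variable and the probability of falsely flagging an irrelevant one differ by $o(1)$. If both kinds are present, the significant variables are exactly the relevant ones with probability tending to zero. Theorem 1 shows that the exponent $4/3$ in Theorem 2 is sharp.

## 4 Conclusion

When a logistic policy approximates a threshold rule, the sandwich standard error of a large coefficient is dominated by uncertainty about the temperature. The temperature is common to all variables, so the t-statistics repeat a single number. Under moderate penalties they still separate zero from nonzero coefficients. Under small penalties they do not, and under neutrality they move together over the whole range (1). Comparisons of importance should therefore use scale-free quantities, such as ratios of coefficients.

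The results are asymptotic in the number of sequences, so they do not describe the single U.S. series analyzed by Wang and Yang (2024). They use two actions and a Gaussian component in the reward. We have not treated $\alpha=4/3$ under (E), or $\alpha\ge3$. We also have not found the limit law of $t_\circ$ in the noise regime, which would give the probabilities of the two alternatives in Theorem 3.

## Appendix: Proofs

The symbols $c,C$ denote positive constants, and $L\ge1$ denotes a deterministic factor of size $n^{o(1)}$. All three may change from line to line. An event is *negligible* if its probability is $O(n^{-a})$ for every $a$.

### A.1 Preliminary Estimates

For $\beta=u/h$, put $U=\beta^\top X$ and $\tilde X=DX$, and let $y^\perp$ be the component of $y$ orthogonal to $u$. For $h\le 1$,

$$u^\top\tilde X=U,\qquad|\tilde X|\le C(1+|U|),\qquad\pi_{\beta+Dy}=\sigma(U+y^\top\tilde X).$$

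Since $f$ is bounded with bounded support, $\mathbb E1\{|u^\top X|\le t\}\le Ct$ for all unit $u$. Hence, for every $\beta\neq0$ and every unit $q$,

$$\mathbb Ee^{-|U|/4}\le Ch,\qquad\mathbb E|\pi_\beta-1_q|\le C(|u-q|+h). \tag{2}$$

Let $\mathcal U$ be the open set of unit vectors whose hyperplane contains a point of $\mathcal S$ with $w\ne0$. Put $\chi(t)=t\sigma'(t)$.

**Lemma 5.** *For each compact $K\subset\mathcal U$ there are $c,\delta_0>0$ with the following properties.*

*(a) If $q\in K$, $\delta\le\delta_0$ and $|u-q|+h\ge\delta$, then $\mathbb E\{w^2|\chi(q^\top X/\delta)|\,|\pi_\beta-1_q|\}\ge c\delta$.*

*(b) If $u\in K$ and $h\le\delta_0$, then for every vector $y$ and symmetric matrix $B$,*

$$\mathbb E\big[w^2\{\sigma'(U)y^\top\tilde X+\sigma''(U)\tilde X^\top B\tilde X\}^2\big]\ge ch(|y|^2+\|B\|^2).$$

*Proof.* Let $q_k\to q\in K$ and $\delta_k\to0$, and let $D_k$ be the matrix $D$ of $q_k/\delta_k$. Take $q_k^\top X/\delta_k$ as one variable of integration. The measures $\delta_k^{-1}\mathbb E[w^21\{D_kX\in\cdot\}]$ then converge vaguely to a measure $\mu$ on the affine hyperplane

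$$\mathcal A=\{x:x_0=1,\ q^\top x=0\}+\mathbb Rq .$$

This hyperplane omits the origin. The measure $\mu$ has a continuous density on it, positive near some point with $q^\top x=0$.

Suppose that (a) fails along such a sequence, with policies $\beta_k=u_k/h_k$. Write $\pi_{\beta_k}=\sigma(y_k^\top D_kX)$, where

$$y_k=h_k^{-1}\{u_k-(q_k^\top u_k)q_k+\delta_k(q_k^\top u_k)q_k\}.$$

A bounded subsequence of $y_k$ would give a positive limiting integral, so $|y_k|\to\infty$. Any limit $y$ of $y_k/|y_k|$ satisfies $1\{y^\top x>0\}=1\{q^\top x>0\}$ for $\mu$-almost every $x$, which forces $y=q$. Therefore $|u_k-q_k|+h_k=o(\delta_k)$, a contradiction.

If (b) fails, some nonzero pair $(y,B)$ satisfies $y^\top x=\tanh(q^\top x/2)\,x^\top Bx$ on an open subset of $\mathcal A$. Along lines parallel to $q$, the hyperbolic tangent is not rational. Hence $y^\top x$ and $x^\top Bx$ both vanish on $\mathcal A$, and by homogeneity on $\mathbb R^p$. This is a contradiction. ∎

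**Concentration.** Our function families are bounded by $C(1+|\varepsilon|)^2$. They are Lipschitz in finitely many parameters, with Lipschitz constants and parameter ranges polynomial in $n$. Truncate at $|\varepsilon|\le\log n$, apply Bernstein's inequality to the independent sequences, and take a union bound over a polynomial net. Outside a negligible event, simultaneously over each family,

$$|(\mathbb E_n-\mathbb E)g|\le L\{(\mathbb Eg^2/n)^{1/2}+1/n\}. \tag{3}$$

The same argument applies to functions of whole sequences.

The $L^2(f)$ closure $\bar\Pi$ of the policy class is compact and consists of the $\pi_\beta$ and the $1_u$. It is a VC-subgraph class, so $\{\rho_\pi\Xi:\pi\in\bar\Pi\}$ is Donsker. Thus, with probability tending to one, $\hat V$ is bounded by a constant on $\bar\Pi$ and $|\hat\beta|\le C\lambda^{-1/2}\le n^2$.

**Expansions.** The following bounds hold outside a negligible event, for $\beta$ in a polynomial range. We have $|\hat v-v|\le Ln^{-1/2}$. Near $v(\bar\Pi)$, the difference $\Gamma_n-\Gamma$ and its first three derivatives are $O(Ln^{-1/2})$. Consequently

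$$\hat V-V=\nabla\Gamma(v)\cdot(\hat v-v)+(\Gamma_n-\Gamma)(v)+O(L/n).$$

For two logistic policies with $\mathbb E|\pi-\pi'|\le\delta$, subtraction gives

$$(\hat V-V)(\pi)-(\hat V-V)(\pi')=\nabla\Gamma(v(\pi))\cdot(\mathbb E_n-\mathbb E)\{Z(\pi-\pi')\}+O(L\delta n^{-1/2}+L/n). \tag{4}$$

Let $h\le1$ and $|y|\le c_0$, where $c_0$ is a small constant. The first three $y$-derivatives of $\pi_{\beta+Dy}$ are bounded by $Ce^{-|U|/4}$. By (2) and (3), those of $v$ are $O(h)$ and those of $\hat v-v$ are $O(L(\tau+1/n))$. Since $hn^{-1/2}\le\tau$, the chain rule yields

$$\|\nabla_y^k(\hat V-V)(\beta+Dy)\|\le L(\tau+1/n),\qquad k=1,2,3. \tag{5}$$

**The middle matrix.** For $u$ in a compact subset of $\mathcal U$ and small $h$,

$$cI\preceq M_\beta\preceq CI. \tag{6}$$

The upper bound follows from (2). For the lower bound, the coefficient of $\varepsilon$ in $Y$ is $(2A-1)w/b$. Take the conditional variance given $\mathcal F$ and apply Lemma 5(b) with $B=0$.

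If $\hat h$, $(n\hat h)^{-1}$ and $|v(\hat\beta)-v(\pi_*)|$ are at most $n^{-c}$, then for some $c'>0$,

$$M=M_{\hat\beta}+O(n^{-c'}). \tag{7}$$

Indeed, replacing $\hat Y$ by $Y$ costs $L(n^{-c}+n^{-1/2})$, and (3) costs $L(n\hat h)^{-1/2}$. Centring and delta-method terms are combinations of the $\beta$-gradients of the entries of $\hat v$, with coefficients at most $L$. They change $\hat Dg_i$ by at most $L\hat h$, and hence change $M$ by at most $L\hat h^{1/2}$.

### A.2 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Put $\|y\|_*^2=y^\top H^{-1}MH^{-1}y$. Then $t_\circ=1/\|\hat u\|_*$ and $|t_\psi|=|\psi^\top\hat\beta|/\|\hat D\psi\|_*$. Since $\hat D\psi=(\psi^\top\hat\beta)\hat u+\psi^\perp$, the first bound is the triangle inequality. The second follows from $|\hat D\psi|\ge1$. ∎

*Proof of Theorem 1.* Let $\Lambda$ be a standard logistic variable and $e_0$ the intercept direction. Let $\mathcal V(u,h)$ be the value under $V$ of the policy $s\mapsto P(u^\top x+h\Lambda>0)$, for $(u,h)$ near $(u_*,0)$ in $\mathbb R^{p+1}$. Up to a constant, $v$ at this policy is the mean of $m(u+h\Lambda e_0)$, where

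$$m(u)=\int_{u^\top x>0}f(s)\,\mathbb E(Z\mid S=s)\,ds .$$

Translating one coordinate of $s$ makes the domain of integration independent of $u$. Assumption 2 then shows that $m$ is $C^3$, with derivatives bounded uniformly in the intercept. Hence $\mathcal V$ is $C^3$.

The function $\mathcal V$ is also even in $h$ and homogeneous of degree zero. By (E), its gradient at $(u_*,0)$ vanishes and its Hessian there is $-\operatorname{diag}(Q,Q_0)$. Here $Q_0>0$, $Qu_*=0$, and $Q$ is positive definite on $u_*^\perp$. We have

$$V(\beta+Dy)=\mathcal V\Big(u+\frac{hy^\perp}{1+u^\top y},\ \frac h{1+u^\top y}\Big). \tag{8}$$

For small $r(\beta)$, the first three $y$-derivatives of (8) are therefore $O(h\,r(\beta))$.

Put $h_1=\max(\lambda^{1/4},n^{-1/3})$ and $\hat r=r(\hat\beta)$. Combining $G(\hat\beta)\ge G(u_*/h_1)$ with (E) and (2)–(4) gives, for every $\alpha$ in (1),

$$c\hat r^2+\lambda|\hat\beta|^2\le Ch_1^2+L\{(\hat r+h_1)/n\}^{1/2}. \tag{9}$$

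For $\alpha<4/3$, the quantity $nh_1^3$ grows as a power of $n$. Thus $\hat r\le Ch_1$, $\hat h\asymp\lambda^{1/4}$ and $L\hat\tau=o(\hat h^2)$.

The penalty has zero derivative in directions orthogonal to $\hat u$. The first-order condition in those directions, together with (5) and (8), gives $\hat h\,Q(\hat u-u_*)=o(\hat h^2)$. Hence $|\hat u-u_*|=o(\hat h)$. Differentiating (8) twice now yields

$$\hat D\,\nabla^2\hat V(\hat\beta)\hat D=-\hat h^2(Q+3Q_0u_*u_*^\top)+o(\hat h^2).$$

The penalty adds $-2\lambda\hat D^2$, which is negative definite and $O(\hat h^2)$. For either choice of $\hat H$, all eigenvalues of $-H$ are therefore of order $(n\hat h^3)^{1/2}$.

By (6) and (7), $\varkappa=O_p(1)$ and $t_\circ\asymp(n\hat h^3)^{1/2}$. Finally, $\psi^\top\hat\beta=\psi^\top u_*/\hat h+o_p(1)$, and Lemma 1 applies. ∎

### A.3 Localization in the Noise Regime

Under (E), inequality (9) gives $\hat r\le Ln^{-1/3}$ with probability tending to one.

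Under (N), the terms $Y\pi(S)$ are martingale differences along each sequence. Let $\pi^0$ be the policy that never takes action 1. The process $\sqrt n\{\hat V(\pi)-\hat V(\pi^0)\}$ converges weakly on $\bar\Pi$ to a continuous centred Gaussian process $\mathbb W$ with covariance $T^{-1}\mathbb E(Y^2\pi\pi')$, where $\mathbb E(Y^2\mid S)\ge w^2>0$.

A continuous Gaussian process on a compact metric space with nondegenerate increments has an almost surely unique maximizer (Kim and Pollard, 1990, Lemma 2.6). Since $\sqrt n\lambda\to0$, the policy $\pi_{\hat\beta}$ maximizes the sample process up to $o_p(1)$. It therefore converges in law to the maximizer of $\mathbb W$ (van der Vaart and Wellner, 1996, Theorem 3.2.2).

Almost surely, for every $\beta$,

$$\mathbb W(\pi_\beta)=\int\mathbb W(1\{\beta^\top x+t>0\})\,\sigma'(t)\,dt .$$

This holds for each $\beta$ by linearity, and for all $\beta$ by continuity. Uniqueness thus excludes every $\pi_\beta$ as a maximizer. The policies 0 and 1 are also excluded, because $t\mapsto\mathbb W(1\{s_1>t\})$ is a time-changed Brownian motion and does not peak at an endpoint. So the maximizer is $1_u$ for some $u\in\mathcal U$. Convergence of $\pi_\beta$ to such a rule forces its direction to tend to $u$ and its temperature to zero. Hence $\hat h\to0$ in probability, and $\hat u$ has a limit law carried by $\mathcal U$.

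In both cases, the first three $y$-derivatives of $V(\hat\beta+\hat Dy)$ are at most $L\hat\tau$. They vanish under (N). Under (E), we use $hn^{-1/3}\le L\tau$, which holds for $h\le Ln^{-1/3}$. The radial first-order condition and (5) now give

$$2\lambda/\hat h^2=\hat\beta^\top\nabla\hat V(\hat\beta)\le L(\hat\tau+1/n).$$

Since $\alpha<3$, this excludes $\hat h\le1/n$ and yields

$$\hat h\ge n^{-\kappa}/L. \tag{10}$$

Fix $\epsilon_0>0$. We can now choose a deterministic compact region

$$\mathcal R=\{u/h:\ u\in K_n,\ \underline h\le h\le\bar h\},\qquad\underline h=n^{-\kappa}/L,\quad\bar h\to0,$$

such that the event

$$\mathcal E=\{\hat\beta\in\mathcal R,\text{ and every unit vector within }c\ell\text{ of }\hat u\text{ lies in }K_n\}$$

has probability at least $1-\epsilon_0$ for large $n$. Under (N), $K_n$ is a fixed compact subset of $\mathcal U$. Under (E), it is a cap about $u_*$ whose radius, like $\bar h$, is $Ln^{-1/3}$. As $\epsilon_0$ is arbitrary, it suffices to work on $\mathcal E$.

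On $\mathcal R$ we have $nh\ge n^c$, $\lambda/h^2\le L\tau$ and $|v(\beta)-v(\pi_*)|\le Ln^{-1/3}$. Outside a negligible event, for $\beta\in\mathcal R$ and $|y|\le c_0$,

$$\|\nabla_y^kG(\beta+Dy)\|+\|\nabla_y^k\hat V(\beta+Dy)\|\le L\tau,\qquad k=1,2,3. \tag{11}$$

### A.4 Moving the Maximizer

Because $\Gamma_n$ is linear in $v_2$,

$$G(\beta)=G^0(\beta)+\mathbb E_n(\varepsilon\omega_\beta),\qquad\omega_\beta=\rho_{\pi_\beta}\hat w_\beta,\qquad\hat w_\beta=\Phi(S)^\top\partial_{v_2}\Gamma_n(\hat v(\beta)),$$

where $G^0$ and $\omega$ are $\mathcal F$-measurable. Outside a negligible event in $\mathcal F$, we have $\hat w_\beta=w+O(Ln^{-1/3})$ uniformly on $\mathcal R$. Conditional statements below exclude such events.

For $q\in K_n$ and $\underline h\le\delta\le\delta_0$, define a vector in $\mathbb R^{nT}$, with one entry per transition, by

$$\xi_{q,\delta}=(n\delta)^{-1/2}(2A-1)\,w(S)\,\chi(q^\top X/\delta).$$

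By (2) and (3), $|\xi_{q,\delta}|\le C$. Replacing $\varepsilon$ by $\varepsilon+\vartheta\xi_{q,\delta}$ adds $\vartheta\mathcal B(\beta)$ to $G$, where $\mathcal B(\beta)=\mathbb E_n(\xi_{q,\delta}\omega_\beta)$. Since $\mathbb E\{(2A-1)\rho_\pi\mid S\}=2\pi-1$, we have, uniformly in $q$, $\delta$ and $\beta\in\mathcal R$,

$$(n\delta)^{1/2}\mathcal B(\beta)=\mathbb E\big\{w^2|\chi(q^\top X/\delta)|\,(1-2|\pi_\beta-1_q|)\big\}+o(\delta).$$

By (2) and Lemma 5(a), there are $c_1,c_2>0$ such that $\mathcal B(\beta)-\mathcal B(\beta')\ge c_2(\delta/n)^{1/2}$ whenever $|u-q|+h\le c_1\delta$ and $|u'-q|\ge\delta$.

Let $F_{q,\delta}$ be the event that every maximizer of $G$ over $\mathcal R$ has its direction at distance less than $\delta$ from $q$. Let $E$ be any event on which some $\beta\in\mathcal R$ satisfies

$$|u-q|+h\le c_1\delta,\qquad G(\beta)>\max_{\mathcal R}G-\vartheta c_2(\delta/n)^{1/2}.$$

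The shift maps $E$ into $F_{q,\delta}$. A change of variables in the Gaussian density gives

$$P(F_{q,\delta}\mid\mathcal F)\ge\mathrm E\big\{1_E\exp(-\vartheta\xi_{q,\delta}^\top\varepsilon-C\vartheta^2)\mid\mathcal F\big\}. \tag{12}$$

For $h\in[\underline h,\bar h]$, let $\mathcal C_h$ be a maximal $h$-separated subset of $K_n$. The *cell* of $q\in\mathcal C_h$ is $\{u'/h'\in\mathcal R:|u'-q|\le h,\ h\le h'\le2h\}$.

**Lemma 6.** *Given $1\le L_1=n^{o(1)}$, let $E_q$ be the event that $G\ge\max_{\mathcal R}G-L_1(h/n)^{1/2}$ somewhere in the cell of $q$. Then $\sum_{q\in\mathcal C_h}P(E_q)\le L$, uniformly in $h$.*

*Proof.* Put $\delta=CL_1^2h$ with $C$ large. If $\delta>\delta_0$, then $|\mathcal C_h|\le Ch^{-d}\le L$. Otherwise (12) applies to $E_q$ with $\vartheta=1$. The event $\xi_{q,\delta}^\top\varepsilon>(\log n)^{2/3}$ is negligible, so $P(E_q)\le L\,P(F_{q,\delta})$ up to a negligible term. At most $C(\delta/h)^d\le L$ of the events $F_{q,\delta}$ can occur together. Summing over $q$ proves the lemma. ∎

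### A.5 Proof of Lemma 2

For symmetric $B$, let $\Psi_\beta(B)$ be either of the polynomials

$$\det B,\qquad(\det B)^2-z^2u^\top\operatorname{adj}(B)M_\beta\operatorname{adj}(B)u .$$

By (11), $\|H\|\le L$. It therefore suffices to show that $P(\mathcal E,\ |\Psi_{\hat\beta}(H)|\le\eta)\to0$ for $\eta=n^{-\epsilon}$ and every $\epsilon>0$.

*Step 1: discretization.* Cover $\mathcal R$ by the cells at $O(\log n)$ dyadic values of $h$. In each cell choose at most $C\eta^{-p}$ points forming an $\eta h$-net in direction and temperature.

On $\mathcal E$, some net point $\beta$ satisfies $\hat\beta=\beta+Dy$ with $|y|\le C\eta$. Since $D=I+(1-h)\beta u^\top$,

$$D^{-1}\hat D-I=(1-\hat h)\,y\hat u^\top+u\{(1-\hat h)\hat u-(1-h)u\}^\top=O(\eta).$$

Together with (2), this also gives $M_{\hat\beta}=M_\beta+O(\eta)$.

Let $J_1=\tau^{-1}D\nabla G(\beta)$, and let $J_2$ be the matrix $H$ computed at $\beta$ in place of $\hat\beta$. Since $\nabla G(\hat\beta)=0$, bound (11) shows that $|\Psi_{\hat\beta}(H)|\le\eta$ implies both

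$$|J_1|\le L\eta,\qquad\|J_2\|\le L,\qquad|\Psi_\beta(J_2)|\le L\eta \tag{13}$$

and

$$G(\beta)\ge\max_{\mathcal R}G-L\tau. \tag{14}$$

*Step 2: the probability of (13).* Fix a net point $\beta$. Let $\dot\omega$ list the distinct first and second derivatives of $\omega_{\beta+Dy}$ at $y=0$. The derivatives of $\hat w$ are $O(h)$. Up to $O(h)$, the entries of $\dot\omega$ are therefore

$$\frac{2A-1}{b}\,\hat w_\beta\,\sigma'(U)\tilde X_j,\qquad\frac{2A-1}{b}\,\hat w_\beta\,\sigma''(U)\tilde X_j\tilde X_k .$$

Lemma 5(b), (2) and (3) give $\mathbb E_n(\dot\omega\dot\omega^\top)\succeq chI$ and $\mathbb E_n|\dot\omega|\le Ch$. Given $\mathcal F$, the vector $J=(J_1,J_2)$ is Gaussian with covariance $(Th)^{-1}\mathbb E_n(\dot\omega\dot\omega^\top)$. Its density is thus bounded by a constant.

The polynomial $t\mapsto\Psi_\beta(B+tI)$ is monic of degree $p$ or $2p$. A monic polynomial of degree $k$ has modulus at most $a$ on a set of length at most $2ka^{1/k}$. By Fubini's theorem, the conditional probability of (13) is at most $L\eta^{p+1/(2p)}$.

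*Step 3: decoupling (13) from (14).* The least squares projection of $\varepsilon$ on $\dot\omega$ is $\dot\omega^\top\zeta$, where

$$\zeta=\{\mathbb E_n(\dot\omega\dot\omega^\top)\}^{-1}\mathbb E_n(\varepsilon\dot\omega).$$

Let $G^\perp$ be the criterion computed from the residual $\varepsilon-\dot\omega^\top\zeta$. Given $\mathcal F$, it is independent of $J$. Outside a negligible event, $|\zeta|\le L\tau/h$, and so

$$\sup_{\mathcal R}|G-G^\perp|\le C|\zeta|\,\mathbb E_n|\dot\omega|\le L\tau .$$

We may thus replace $G$ by $G^\perp$ in (14), use independence, and change back, enlarging $L$ each time. Up to a negligible term, the probability that (13) and (14) both hold is at most

$$L\eta^{p+1/(2p)}\,P\big\{G(\beta)\ge\max_{\mathcal R}G-L\tau\big\}.$$

Sum over the $C\eta^{-p}$ net points in a cell, then over cells by Lemma 6, and then over the dyadic levels. The total is at most $L\eta^{1/(2p)}+o(1)$, which tends to zero. ∎

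### A.6 Proof of Lemma 3

In view of (10), we need only an upper bound on $\hat h$. In this proof $h$, $\tau$ and $U$ are evaluated at $\hat\beta$. Put $\mathfrak m(dt)=dt/\{2(\cosh t-1)\}$ on $(0,\infty)$. Then

$$\int\{2\sigma(U)-\sigma(U+t)-\sigma(U-t)\}\,\mathfrak m(dt)=\sigma'(U)\int_0^\infty\frac{\sinh U\,dt}{\cosh U+\cosh t}=U\sigma'(U). \tag{15}$$

This identity expresses the classical self-decomposability of the logistic law (Steutel and van Harn, 2004). We apply it to

$$\varphi(t)=2G(\hat\beta)-G(\hat\beta+te_0)-G(\hat\beta-te_0),$$

which is nonnegative because $\hat\beta$ is a global maximizer.

*Lower bound.* On $\mathcal E$, the slope part of $\hat u$ is bounded away from zero, so $c\le|\hat D^{-1}e_0|\le1$. Fix $0<\epsilon<1/9$. Lemma 2 for the penalized Hessian and (11) give, with probability tending to one,

$$\varphi(t)\ge\tau(cn^{-\epsilon}t^2-Lt^3),\qquad0\le t\le c_0 .$$

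Integrating over $t\le n^{-2\epsilon}$ yields

$$\int\varphi\,d\mathfrak m\ge cn^{-3\epsilon}\tau. \tag{16}$$

*Upper bound.* For $|t|\le n$, write

$$(a_1,a_2)=\hat v(\hat\beta+te_0)-\hat v(\hat\beta)=\int_0^t\mathbb E_n\{Z\sigma'(U+t')\}\,dt' .$$

Since $|\hat\beta+t'e_0|\ge c/h$, the integrand is within $L\tau$ of its population version. That version is zero under (N) and $O(h)$ under (E). Therefore

$$|(a_1,a_2)|\le|t|\min(Ch,\,Ln^{-1/3}).$$

Let $\tilde\theta=\hat v_1^{-1}\hat v_2$ at $\hat\beta$, so that $|\tilde\theta-\theta_*|\le Ln^{-1/3}$. Writing $Z=(Z_1,Z_2)$, we have $\mathbb E(Z_2-Z_1\theta_*\mid S)=\Phi\Delta$. Under (E), $|\Delta|\le C(h|U|+\hat r)$ and $hn^{-1/3}\le L\tau$. Hence, in both cases,

$$|a_2-a_1\tilde\theta|\le L\tau|t|(1+|t|).$$

The remainder in the first-order expansion of $\Gamma$ at $\hat v(\hat\beta)$ is exactly

$$(\mathbb E\Phi)^\top\{(\hat v_1+a_1)^{-1}-\hat v_1^{-1}\}(a_2-a_1\tilde\theta).$$

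The remainder for $\Gamma_n-\Gamma$ is at most $Ln^{-1/2}|(a_1,a_2)|^2$. It follows that

$$\hat V(\hat\beta+te_0)-\hat V(\hat\beta)=\mathbb E_n[\hat Y\{\sigma(U+t)-\sigma(U)\}]+O\{Ln^{-1/3}\tau t^2(1+|t|)\}.$$

The penalty contributes $2\lambda t^2$ to $\varphi$, and the range $t>n$ contributes an exponentially small amount to the integral. By (15) and the radial first-order condition,

$$\int\varphi\,d\mathfrak m=\hat\beta^\top\nabla\hat V(\hat\beta)+O(\lambda+Ln^{-1/3}\tau)\le C\lambda/h^2+Ln^{-1/3}\tau .$$

Comparison with (16) gives $h^{5/2}\le Cn^{3\epsilon+1/2}\lambda$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

### A.7 Proof of Lemma 4

It suffices to treat small $\epsilon$. By Lemma 3, we may then assume that $\hat h\le\ell n^{-2\epsilon}$. Let $E$ be the event that this bound, $\mathcal E$ and $|\psi^\top\hat u|\le\ell n^{-\epsilon}$ all hold. Constants in this proof may depend on $\epsilon$.

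Put $N=\lfloor(\epsilon/2)\log_2n\rfloor$ and $\delta_k=2^k\ell n^{-\epsilon}$ for $k=1,\dots,N$. Let $\mathcal Q_k$ be a maximal $\delta_k$-separated subset of $\{q\in K_n:\psi^\top q=3\delta_k\}$. On $E$, a nearest point $q_k\in\mathcal Q_k$ to $\hat u$ satisfies $|q_k-\hat u|\le C\delta_k$. Define the nonnegative variables

$$W_k=(n/\delta_k)^{1/2}\{G(\hat\beta)-G(q_k/\hat h)\},\qquad W_k'=|\xi_{q_k,\delta_k}^\top\varepsilon| .$$

We claim that on $E$, outside an event of vanishing probability,

$$\sum_{k=1}^N(W_k+W_k')\le C_1N. \tag{17}$$

The penalties cancel in $W_k$. The difference $V(\hat\beta)-V(q_k/\hat h)$ is zero under (N). Under (E), its modulus is at most $Ln^{-1/3}\delta_k=o\{(\delta_k/n)^{1/2}\}$. Thus (4) gives, uniformly in $k$,

$$W_k=\sqrt n\,(\mathbb E_n-\mathbb E)\{\delta_k^{-1/2}Y(\pi_{\hat\beta}-\pi_{q_k/\hat h})\}+o(1).$$

Fix deterministic $\beta,q_1,\dots,q_N$ obeying the same constraints. Each difference $|\pi_\beta-\pi_{q_k/h}|$ is at most one and has mean $O(\delta_k)$. The sum over $k$ of the functions in braces therefore has second moment at most

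$$C\sum_{k,l}\frac{\min(\delta_k,\delta_l)}{(\delta_k\delta_l)^{1/2}}\le CN .$$

After truncation it is bounded by $L\delta_1^{-1/2}\le n^{1/2-c}$. Bernstein's inequality bounds its normalized empirical process by $C(N\log n)^{1/2}=O(N)$. The failure probability can be made any prescribed negative power of $n$ by enlarging $C$.

Take a union bound over a fine polynomial net of $\beta$ and the at most $C^N$ choices of $(q_k)$ for each net point. This bounds $\sum_kW_k$. The same argument applies to $\sum_k\pm\xi_{q_k,\delta_k}^\top\varepsilon$, because $\chi$ is bounded and $\mathbb E|\chi(q_k^\top X/\delta_k)|\le C\delta_k$. A further union bound over the $2^N$ sign patterns proves (17).

When (17) holds, at least $N/2$ indices satisfy $W_k+W_k'\le2C_1$. For $q\in\mathcal Q_k$, let

$$E_{k,q}=E\cap\{q_k=q,\ W_k+W_k'\le2C_1\}.$$

Apply (12) with $\beta=q/\hat h$ and $\vartheta=3C_1/c_2$. Up to a negligible term, this gives $P(E_{k,q})\le C\,P(F_{q,\delta_k})$.

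On $F_{q,\delta_k}$, every maximizer over $\mathcal R$ has $\psi^\top u\in(2\delta_k,4\delta_k)$. These intervals are disjoint for distinct $k$. For each $k$, only boundedly many of the events $F_{q,\delta_k}$ can occur together. Therefore

$$\frac N2\{P(E)-o(1)\}\le\sum_{k,q}P(E_{k,q})\le C .$$

Since $N\to\infty$, we conclude that $P(E)\to0$. ∎

### A.8 Proofs of Theorems 2 and 3

Lemma 3 and Section A.3 verify the conditions of (7). By (6), (7) and Lemma 2, every eigenvalue of $H^{-1}MH^{-1}$ is $n^{o_p(1)}$. Hence $\varkappa=n^{o_p(1)}$ and $t_\circ=n^{o_p(1)}$.

For each $\epsilon>0$, Lemmas 3 and 4 give $|\psi^\top\hat\beta|\ge\ell n^{\kappa-\epsilon}=n^{\nu-\epsilon}$ with probability tending to one. Lemma 1 now proves Theorem 2.

For Theorem 3, recall that $t_\circ^{-2}=\hat u^\top H^{-1}MH^{-1}\hat u$. By (7) and Lemma 2, replacing $M$ by $M_{\hat\beta}$ changes this quantity by at most $n^{-c'+o_p(1)}$. The second part of Lemma 2 therefore gives

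$$|1-z^2/t_\circ^2|=n^{o_p(1)} .$$

By Theorem 2, for each of the finitely many coordinates $j$,

$$\frac{t_j^2-z^2}{t_\circ^2}=1-\frac{z^2}{t_\circ^2}+O_p(n^{-\nu/2}).$$

With probability tending to one, all the numbers $t_j^2-z^2$ are thus nonzero and have the same sign. ∎
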